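\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hol}{\mathcal{C}^{0,\alpha}}
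\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Cusp}{\mathcal{K}^{\alpha}_{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bfeta}{\boldsymbol{\eta}}

\title{Control variates for dry friction under colored noise:\\[2pt]
a short proof of the variance rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo (2026) obtained variance rates for the Garnier--Mertz control variate estimators of non-smooth functions of the terminal velocity, for dry friction driven by Ornstein--Uhlenbeck noise of correlation time $\eps^2$.

We give a short proof of these rates from a single estimate: when the white-noise limit is non-degenerate, the limiting velocity has a density that stays bounded after weighting by an exponential of the coupling error divided by $\eps$. The estimate follows from one differential inequality and one explicit supermartingale. It gives the variance bounds $O(\eps^{2\alpha})$ for $\alpha$-H\"older observables, $O(\eps)$ for all observables of bounded variation, $O(\eps^{1+\alpha})$ for observables in both classes, and $O(\eps^{\min\{2,1+2\alpha\}})$ for observables with finitely many $\alpha$-cusps. The logarithmic factors of the earlier bounds disappear, except for a single one for cusps with $\alpha=1/2$. For a degenerate limit, the H\"older rate is shown to hold if the magnitude of the constant force differs from the friction threshold, and an example shows that it can fail otherwise.
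\end{abstract}

\section{Introduction}\label{sec:intro}
A body subject to dry friction remains at rest until the applied force exceeds a threshold $\Delta>0$. With $\varphi(v)=\Delta|v|$, a viscous coefficient $\gamma$, a constant force $\ell$ and a random load $\sigma\xi^\eps$, its velocity obeys
\begin{equation}\label{eq:model}
\dot V^\eps(t)+\partial\varphi(V^\eps(t))\ni\ell-\gamma V^\eps(t)+\sigma\xi^\eps(t),\qquad V^\eps(0)=v_0,\quad t\in[0,T].
\end{equation}
Here $\xi^\eps$ is a colored noise of correlation time $\eps^2$. For the white-noise limit $V^0$, explicit formulas are available \cite{dG05,TVJ10}. Garnier and Mertz \cite{GM22} therefore proposed to use $f(V^0(T))$, driven by the same Brownian motion, as a control variate for $f(V^\eps(T))$. The variance of their estimators is at most the second moment of
\[
D^\eps\triangleq f(V^\eps(T))-f(V^0(T)).
\]

For a threshold indicator $f$, this second moment is the probability that the two velocities are separated by the threshold. A mean-square bound of order $\eps^2$ on the coupling error, combined with Avikainen's inequality \cite{Avi09}, only gives the rate $\eps^{2/3}$. Guo \cite[Theorem~3.1]{Guo26} reached the rate $\eps$ up to a logarithm, and also treated H\"older observables and observables with cusps. To our knowledge, this is the only earlier proof.

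That proof estimates the coupling error and the law of $V^0(T)$ separately. The error is bounded by a comparison principle in the uniform norm and a maximal inequality for the Ornstein--Uhlenbeck (OU) process. The density is bounded by comparison with pure dry friction, which involves the absence of sticking, Bene\v{s}' criterion, uniqueness in law and the known transition density. The two bounds are then joined by splitting into events at the scale
\[
\vartheta_\eps\triangleq\eps(1+\log(1/\eps))^{1/2}.
\]
The H\"older rate rests on a further input, a mean-square bound quoted from \cite[Lemma~6.1]{GM22}.

\subsection{Contributions}
\paragraph{Main result.}
Theorem~\ref{thm:main} contains \cite[Theorem~3.1]{Guo26}, with $\eps$ in place of $\vartheta_\eps$ and without the one-sided continuity condition imposed there on observables of bounded variation. We estimate the error and the density together. For a non-degenerate white-noise limit, Proposition~\ref{prop:key} states that
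\[
\Gamma\triangleq e^{|V^\eps(T)-V^0(T)|/\eps}\quad\text{satisfies}\quad
\E[\Gamma^2]\le C,\qquad \E\big[\Gamma^2g(V^0(T))\big]\le C\int_\R g\quad(g\ge0).
\]
Each rate then follows by integrating a pointwise bound on $D^\eps$. The mean-square bound is a by-product, and no maximal inequality or splitting into events is needed.

The proposition comes from two observations. First, friction can increase the error only while the two velocities are on opposite sides of zero (Lemma~\ref{lem:path}). Second, the exponential of a Wiener integral acts on the noise as a deterministic shift, and such a shift does not affect the density bound (Lemma~\ref{lem:density}).

Several ingredients are borrowed. Subtracting the difference of the forcings from the error, and then using monotonicity of the friction, is the starting point of \cite[Proposition~B.1]{Guo26}. Estimates based on sign changes are familiar for Euler schemes with discontinuous drift \cite{MGY20}. Writing an increment of $f$ as an integral over the levels crossed goes back at least to \cite{Avi09}. The test function in Lemma~\ref{lem:density} is the transition density to the origin of the bang-bang diffusion \cite{KS84}. Its extremality among bounded drifts is due to Qian and Zheng \cite{QZ02}, and to Ba\~nos and Kr\"uhner \cite{BK14} for path-dependent drifts. We check the properties we need by differentiation, so that none of these results is invoked in the proof.

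\paragraph{Consequences.}
For a non-degenerate limit, the same pointwise bounds remove the logarithms from the bias estimates of \cite{Guo26} (Corollary~\ref{cor:bias}).

\paragraph{Degenerate limit.}
If the limiting noise vanishes, the H\"older bound still follows from the mean-square bound, as in \cite{Guo26}. We prove the latter for $|\ell|\ne\Delta$ and show that it can be false for $|\ell|=\Delta$ (Proposition~\ref{prop:deg}). This complement is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Organization and notation}
The model is recalled in Section~\ref{sec:model}. The results are stated in Section~\ref{sec:main} and derived in Section~\ref{sec:proofs} from the weighted estimate, which is proved in Appendix~\ref{app:key}. Section~\ref{sec:concl} gives concluding remarks, and Appendix~\ref{app:deg} treats the degenerate limit.

Lebesgue measure is denoted by $\Leb$, and $G_\tau(x)\triangleq(2\pi\tau)^{-1/2}e^{-x^2/(2\tau)}$. The letter $C$ stands for constants that depend only on the model and on $T$, and never on $\eps$, the observable, $\alpha$ or $S$.

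\section{Model and mathematical preliminaries}\label{sec:model}
The setting is that of \cite{Guo26}. We fix $T,\Delta,\sigma>0$ and $v_0\in\R$.

\subsection{Drift and colored noise}
\begin{assumption}[drift]\label{ass:drift}
Either $\gamma=\ell=0$, or $\gamma>0$ and $\ell\in\R$.
\end{assumption}

\begin{assumption}[colored noise]\label{ass:noise}
The eigenvalues of $\bA\in\R^{d\times d}$ have positive real parts, $\bK\in\R^{d\times d'}$ and $\br\in\R^d\setminus\{0\}$. The filtration $(\mathcal F_t)$ satisfies the usual conditions, and $\bW$ is a $d'$-dimensional $(\mathcal F_t)$-Brownian motion. The vector $\bfeta_0\sim\mathcal N(0,\bC)$ is $\mathcal F_0$-measurable, where $\bA\bC+\bC\bA^\top=\bK\bK^\top$. The noise is $\xi^\eps\triangleq\br\cdot\bfeta^\eps/\eps$, with $\bfeta^\eps$ the stationary OU process
\begin{equation}\label{eq:OU}
\dd\bfeta^\eps=-\eps^{-2}\bA\bfeta^\eps\,\dd t+\eps^{-1}\bK\,\dd\bW,\qquad\bfeta^\eps(0)=\bfeta_0.
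\end{equation}
\end{assumption}

Put $\bc\triangleq\bA^{-\top}\br$, $N^\eps(t)\triangleq\sigma\int_0^t\xi^\eps(u)\,\dd u$ and $N^0\triangleq\sigma\bc^\top\bK\bW$. Integration of \eqref{eq:OU} yields
\begin{equation}\label{eq:h}
h(t)\triangleq N^\eps(t)-N^0(t)=-\eps\sigma\,\bc^\top\big(\bfeta^\eps(t)-\bfeta_0\big).
\end{equation}
The process $N^0$ is a Brownian motion of variance $\fs^2t$, where $\fs\triangleq\sigma|\bK^\top\bc|$.

\begin{assumption}[non-degenerate limit]\label{ass:nondeg}
$\fs>0$.
\end{assumption}

\subsection{The coupled pair}
For $\bullet\in\{\eps,0\}$, the velocity $V^\bullet$ and the friction force $k^\bullet$ are defined pathwise by
\begin{equation}\label{eq:V}
V^\bullet(t)=v_0+\int_0^t\big(\ell-\gamma V^\bullet-k^\bullet\big)\,\dd u+N^\bullet(t),\qquad k^\bullet\in\partial\varphi(V^\bullet)\ \text{ a.e.}
\end{equation}
Thus $|k^\bullet|\le\Delta$, and $k^\bullet=\Delta\sgn V^\bullet$ where $V^\bullet\ne0$. For every continuous forcing that starts at $0$, this problem has a unique continuous solution, which depends continuously on the forcing in the uniform norm \cite[Proposition~4.16 and Theorem~4.17]{PR14}. Hence $V^\bullet$ is adapted. So is the primitive of $k^\bullet$, and we may take $k^\bullet$ progressively measurable. The coupling error is $Z^\eps\triangleq V^\eps-V^0$.

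\subsection{Observables and estimators}
Let $\alpha\in(0,1]$ and let $S\subset\R$ be finite and nonempty. We consider three classes of functions $f:\R\to\R$.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item $f\in\Hol$ if $[f]_\alpha\triangleq\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\alpha$ is finite.
\item $f\in\BV$ if its pointwise total variation $\TV(f)$ on $\R$ is finite.
\item $f\in\Cusp$ if $f$ is locally absolutely continuous and $[f]_{\alpha,S}\triangleq\operatorname*{ess\,sup}_x\dist(x,S)^{1-\alpha}|f'(x)|$ is finite.
\end{itemize}
With $F^\bullet\triangleq f(V^\bullet(T))$, the control variate estimator of \cite{GM22} and its optimized version have the asymptotic variances
\begin{equation}\label{eq:var}
\sigma^2_{J^\eps}\triangleq\Var(F^\eps-F^0),\qquad\sigma^2_{K^\eps}\triangleq\min_{\beta\in\R}\Var(F^\eps-\beta F^0).
\end{equation}
These are well defined. Indeed, $f$ has at most linear growth, and by variation of constants $V^\bullet(T)$ lies within $\Delta T$ of a Gaussian variable.

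\section{Main results}\label{sec:main}
\subsection{Variance rates}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:drift}--\ref{ass:nondeg} hold, and let $f$ lie in one of the classes above. There is a constant $C_1$ such that, for all $\eps>0$,
\begin{gather}
\sigma^2_{K^\eps}\le\sigma^2_{J^\eps}\le\E[(D^\eps)^2],\label{eq:order}\\
\E[Z^\eps(T)^2]\le C_1\eps^2.\label{eq:ms}
\end{gather}
For all $\eps\in(0,1]$:
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt,topsep=2pt]
\item if $f\in\Hol$, then $\E[(D^\eps)^2]\le[f]_\alpha^2\,C_1^\alpha\,\eps^{2\alpha}$;
\item if $f\in\BV$, then $\E[(D^\eps)^2]\le C\,\TV(f)^2\,\eps$;
\item if $f\in\Hol\cap\BV$, then $\E[(D^\eps)^2]\le C\,[f]_\alpha\TV(f)\,\eps^{1+\alpha}$;
\item if $f\in\Cusp$, then
\[
\E[(D^\eps)^2]\le\frac{C|S|^2}{\alpha^2}\,[f]_{\alpha,S}^2\,\eps^2\Big(1+\int_\eps^1y^{2\alpha-2}\,\dd y\Big)
\le C_{\alpha,|S|}\,[f]_{\alpha,S}^2
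\begin{cases}
\eps^{1+2\alpha},&\alpha<1/2,\\
\eps^2(1+\log(1/\eps)),&\alpha=1/2,\\
\eps^2,&\alpha>1/2.
\end{cases}
\]
\end{enumerate}
With or without Assumption~\ref{ass:nondeg}, \eqref{eq:order} is valid, and {\rm(a)} holds for every pair $(C_1,\eps)$ that satisfies \eqref{eq:ms}.
\end{theorem}

Since $\eps\le\vartheta_\eps$, parts (b)--(d) imply the corresponding parts of \cite[Theorem~3.1]{Guo26}. Part (a) of that theorem is expressed through the constant and the range of $\eps$ in the quoted bound \eqref{eq:ms}, and does not assume $\fs>0$. It is the last sentence of Theorem~\ref{thm:main}. Whether such a constant exists when $\fs=0$ is addressed in Section~\ref{sec:deg}.

\subsection{Consequences}
\begin{corollary}[Bias]\label{cor:bias}
Under Assumptions \ref{ass:drift}--\ref{ass:nondeg} and for $\eps\in(0,1]$, the bias $|\E[F^\eps]-\E[F^0]|$ is at most $C\,\TV(f)\,\eps$ if $f\in\BV$, and at most $C\alpha^{-2}|S|\,[f]_{\alpha,S}\,\eps$ if $f\in\Cusp$.
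\end{corollary}

\subsection{The degenerate limit}\label{sec:deg}
\begin{proposition}\label{prop:deg}
Let Assumptions \ref{ass:drift} and \ref{ass:noise} hold, with $\fs=0$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt,topsep=2pt]
\item If $|\ell|\ne\Delta$, there is $C_1$ such that \eqref{eq:ms} holds for all $\eps\in(0,1]$.
\item There is a model with $\ell=\Delta$ for which $\E[Z^\eps(T)^2]/\eps^2\to\infty$ as $\eps\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{remark}
For $f(v)=v$ and $\alpha=1$, part (a) is exactly \eqref{eq:ms}. By (ii), the assertion in \cite{Guo26} that (a) needs no non-degeneracy must therefore be read as conditional on \eqref{eq:ms}, which is how it is proved there. It is false as an unconditional statement.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}
Let $\Gamma\triangleq e^{|Z^\eps(T)|/\eps}$, so that $\Gamma\ge1$ and $|Z^\eps(T)|\le\eps\Gamma$. The following estimate is proved in Appendix~\ref{app:key}.

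\begin{proposition}[Weighted estimate]\label{prop:key}
Under Assumptions \ref{ass:drift}--\ref{ass:nondeg}, for every $\eps>0$ and every Borel function $g\ge0$,
\begin{equation}\label{eq:key}
\E[\Gamma^2]\le C,\qquad\E\big[\Gamma^2g(V^0(T))\big]\le C\int_\R g(x)\,\dd x.
\end{equation}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
Taking $\beta=1$ in \eqref{eq:var} gives \eqref{eq:order}. The bound \eqref{eq:ms} follows from $Z^\eps(T)^2\le\eps^2\Gamma^2$ and \eqref{eq:key}.

\medskip\noindent
(a) By Jensen's inequality, $\E[(D^\eps)^2]\le[f]_\alpha^2\,(\E[Z^\eps(T)^2])^\alpha$. This step, like \eqref{eq:order}, does not use Assumption~\ref{ass:nondeg}.

\medskip\noindent
(b), (c) Let $\nu$ be the Stieltjes measure of the nondecreasing function $x\mapsto\TV(f;(-\infty,x])$. Its mass is at most $\TV(f)$, and $|f(y)-f(x)|\le\nu([x,y])$ for $x\le y$. Since $\1_{\{|x|\le|z|\}}\le e^{(|z|-|x|)/\eps}$,
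\begin{equation}\label{eq:DBV}
|D^\eps|\le\Gamma\,g(V^0(T)),\qquad g(x)\triangleq\int_\R e^{-|x-u|/\eps}\,\nu(\dd u),\qquad\int_\R g\le2\eps\TV(f).
\end{equation}
Multiply this by $|D^\eps|\le\TV(f)\,\Gamma$ for (b), or by $|D^\eps|\le[f]_\alpha\,\eps^\alpha\,\Gamma$ for (c), and apply \eqref{eq:key}.

\medskip\noindent
(d) For $y\ge0$ and $\rho>0$,
\[
\int_{y-\rho}^{y+\rho}|u|^{\alpha-1}\,\dd u\le\frac{4\rho}{\alpha}\,(y+\rho)^{\alpha-1}.
\]
Indeed, if $y\le\rho$, the integral is at most $2(y+\rho)^\alpha/\alpha$, and $y+\rho\le2\rho$. If $y>\rho$, it equals $((y+\rho)^\alpha-(y-\rho)^\alpha)/\alpha$, and $(y-\rho)^\alpha\ge(y-\rho)(y+\rho)^{\alpha-1}$.

Now integrate $|f'(u)|\le[f]_{\alpha,S}\sum_{\varsigma\in S}|u-\varsigma|^{\alpha-1}$ over the interval with center $V^0(T)$ and radius $\rho=\eps\Gamma$, which contains $V^\eps(T)$. As $\rho\ge\eps$, we obtain
\begin{equation}\label{eq:Dcusp}
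|D^\eps|\le\frac4\alpha\,[f]_{\alpha,S}\,\eps\,\Gamma\sum_{\varsigma\in S}\big(|V^0(T)-\varsigma|+\eps\big)^{\alpha-1}.
\end{equation}
For $p\ge0$ and $y>0$ we have $y^{-p}\le1+y^{-p}\1_{\{y\le1\}}$, so \eqref{eq:key} gives
\begin{equation}\label{eq:power}
\E\big[\Gamma^2(|V^0(T)-\varsigma|+\eps)^{-p}\big]\le C\Big(1+\int_\eps^1y^{-p}\,\dd y\Big).
\end{equation}
Square \eqref{eq:Dcusp}, apply the Cauchy--Schwarz inequality to the sum, and take $p=2-2\alpha$. This is the first bound in (d). The second follows by evaluating the integral.\qed

\subsection{Proof of Corollary~\ref{cor:bias}}
The bias is at most $\E[|D^\eps|]$, and $\Gamma\le\Gamma^2$. Combine \eqref{eq:DBV} with \eqref{eq:key} in the first case, and \eqref{eq:Dcusp} with \eqref{eq:power} for $p=1-\alpha$ in the second.\qed

\section{Conclusion}\label{sec:concl}
For a non-degenerate white-noise limit, all four variance rates follow from the weighted estimate \eqref{eq:key}. The proof uses the OU process only through Gaussian variables taken at one time $t$, and never through its supremum. This is why the scale of the bounds is $\eps$ and not $\vartheta_\eps$. We have not proved matching lower bounds, and the bias of order $\eps^2$ suggested by the experiments in \cite{Guo26} is not reached by this argument.

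\appendix
\section{Proof of the weighted estimate}\label{app:key}
We write $\lambda\triangleq4/\eps$ and $\Lambda\triangleq Z^\eps-h$. By \eqref{eq:V}, $\Lambda$ is absolutely continuous, $\Lambda(0)=0$, and
\begin{equation}\label{eq:Lambda}
\Lambda'=-\gamma(\Lambda+h)+k^0-k^\eps\quad\text{a.e.}
\end{equation}

\subsection{Growth of the coupling error}
\begin{lemma}\label{lem:path}
Under Assumptions \ref{ass:drift} and \ref{ass:noise}, for a.e.\ $t\in[0,T]$,
\[
\frac{\dd}{\dd t}\,e^{\lambda|\Lambda(t)|}\le R(t)\triangleq e^{\lambda|h(t)|}\big(\gamma+2\Delta\lambda\,e^{-\lambda|V^0(t)|}\big).
\]
\end{lemma}

\begin{proof}
Suppose that $\Lambda>0$ and $k^0>k^\eps$ at some time. Then $k^0>-\Delta$ and $k^\eps<\Delta$, which forces $V^\eps\le0\le V^0$. Since $V^\eps=V^0+\Lambda+h$, it follows that $|\Lambda|\le|h|-|V^0|$. The same is true if $\Lambda<0$ and $k^0<k^\eps$. Hence \eqref{eq:Lambda} gives
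\[
|\Lambda|'\le\gamma\,(|h|-|\Lambda|)+2\Delta\,\1_{\{|\Lambda|\le|h|-|V^0|\}}\quad\text{a.e.}
\]
Multiply by $\lambda e^{\lambda|\Lambda|}$, and use $x\le e^x$ with $x=\lambda(|h|-|\Lambda|)$ in the first term.
\end{proof}

\subsection{A density bound that allows weights}
\begin{lemma}\label{lem:density}
Let Assumptions \ref{ass:drift}--\ref{ass:nondeg} hold, and let $0\le s<t\le T$. Let $Y=Y_0\exp(\int_s^t\bq\cdot\dd\bW)$, where $Y_0>0$ is integrable and $\mathcal F_s$-measurable, and $\bq$ is continuous and deterministic. Then, for every Borel function $g\ge0$,
\[
\E\big[Yg(V^0(t))\big]\le\frac{M\,\E[Y]}{\sqrt{t-s}}\int_\R g,\qquad
M\triangleq e^{\gamma T}\Big(\frac1{\fs\sqrt{2\pi}}+\frac{\Delta\sqrt T}{\fs^2}\Big).
\]
\end{lemma}

\begin{proof}
We have to show that, under $\dd\QQ\triangleq Y\,\dd\PP/\E[Y]$, the variable $V^0(t)$ has a density bounded by $M/\sqrt{t-s}$.

\emph{Step 1 (the weight is a shift).} The factor $Y_0$ does not affect the increments of $\bW$ after time $s$. By the Cameron--Martin theorem, $\bW(u)-\bW(s)-\int_s^u\bq$, $u\in[s,t]$, is therefore an $(\mathcal F_u)$-Brownian motion under $\QQ$. So $\dd N^0=\fs\,\dd B+m(u)\,\dd u$ on $[s,t]$, with $B$ a standard Brownian motion under $\QQ$ and $m$ deterministic. Variation of constants in \eqref{eq:V} gives $V^0(t)=X(t)$, where
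\[
\dd X(u)=e^{-\gamma(t-u)}\big(\fs\,\dd B(u)-k^0(u)\,\dd u\big),\qquad
X(s)=e^{-\gamma(t-s)}V^0(s)+\int_s^te^{-\gamma(t-u)}(\ell+m(u))\,\dd u.
\]
Note that $X(s)$ is $\mathcal F_s$-measurable. With $a\triangleq\Delta e^{\gamma T}/\fs^2$, the drift of $X$ is at most $a\,\dd\langle X\rangle$ in absolute value.

\emph{Step 2 (a supermartingale).} For $\tau>0$ and $x\in\R$, set
\[
\psi(\tau,x)\triangleq G_\tau(|x|-a\tau)+a\int_{|x|}^\infty G_\tau(z-a\tau)\,\dd z.
\]
For $x>0$, each of the two terms solves $\partial_\tau=\frac12\partial_x^2-a\partial_x$. Moreover $\partial_x\psi=-(x/\tau)\,G_\tau(|x|-a\tau)$, which is continuously differentiable across $x=0$. Thus $\psi$ is of class $C^{1,2}$ and even in $x$, and
\begin{equation}\label{eq:psi}
\partial_\tau\psi=\tfrac12\partial_x^2\psi+a|\partial_x\psi|,\qquad
e^{-a^2\tau/2}\,G_\tau(x)\le\psi(\tau,x)\le(2\pi\tau)^{-1/2}+a.
\end{equation}
Fix $x\in\R$ and $\delta>0$, and let $\tau(u)\triangleq\delta+\fs^2\int_u^te^{-2\gamma(t-y)}\,\dd y$, so that $\dd\tau=-\dd\langle X\rangle$. By It\^o's formula and \eqref{eq:psi},
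\[
\dd\,\psi\big(\tau(u),X(u)-x\big)=\partial_x\psi\,\dd X-a|\partial_x\psi|\,\dd\langle X\rangle.
\]
The drift is nonpositive by Step 1, and the process is bounded. It is thus a $\QQ$-supermartingale on $[s,t]$. Since $\tau(s)\ge\fs^2e^{-2\gamma T}(t-s)$, the two bounds in \eqref{eq:psi} give
\[
e^{-a^2\delta/2}\,\E_\QQ\big[G_\delta(V^0(t)-x)\big]\le(2\pi\tau(s))^{-1/2}+a\le\frac M{\sqrt{t-s}}.
\]
Integrate in $x$ against a continuous, compactly supported $g\ge0$, and let $\delta\downarrow0$. This yields $\E_\QQ[g(V^0(t))]\le M(t-s)^{-1/2}\int g$ for all such $g$, which is the required density bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
Since $2|Z^\eps|/\eps\le\lambda\max\{|h|,|\Lambda|\}$, Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:Gamma}
\Gamma^2\le e^{\lambda|h(T)|}+1+\int_0^TR(t)\,\dd t.
\end{equation}
By \eqref{eq:OU} and \eqref{eq:h},
\[
\lambda h(t)=4\sigma\bc^\top\big(I-e^{-\bA t/\eps^2}\big)\bfeta_0-\frac{4\sigma}\eps\int_0^t\bc^\top e^{-\bA(t-u)/\eps^2}\bK\,\dd\bW(u).
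\]
This is a centered Gaussian variable. By \eqref{eq:h} and stationarity, its variance is at most $64\sigma^2\bc^\top\bC\bc$. Lemma~\ref{lem:density} applies with $s=0$ to both weights $Y=e^{\pm\lambda h(t)}$. Adding the two bounds, we get for $t\in(0,T]$
\begin{equation}\label{eq:hweight}
\E\big[e^{\lambda|h(t)|}\big]\le C,\qquad
\E\big[e^{\lambda|h(t)|}g(V^0(t))\big]\le\frac C{\sqrt t}\int_\R g.
\end{equation}
The function $x\mapsto\lambda e^{-\lambda|x|}$ has integral $2$, so \eqref{eq:hweight} yields $\E[R(t)]\le C/\sqrt t$. Taking expectations in \eqref{eq:Gamma} proves the first bound in \eqref{eq:key}.

For the second bound, apply Lemma~\ref{lem:density} on $[t,T]$, with $\bq=0$ and the $\mathcal F_t$-measurable weight $R(t)$:
\[
\E\big[R(t)\,g(V^0(T))\big]\le\frac C{\sqrt{t(T-t)}}\int_\R g,\qquad0<t<T.
\]
The right-hand side is integrable in $t$. The first two terms of \eqref{eq:Gamma} add up to at most $2e^{\lambda|h(T)|}$, which is covered by \eqref{eq:hweight}.\qed

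\section{The degenerate limit}\label{app:deg}
Here $\fs=0$, so $V^0$ is deterministic. It is monotone, being the solution of a well-posed scalar autonomous problem. Lemma~\ref{lem:path} and the first bound in \eqref{eq:hweight} remain valid.

\begin{proof}[Proof of Proposition~\ref{prop:deg}(i)]
Let $\kappa\triangleq|\Delta-|\ell||>0$ and $Y\triangleq e^{\lambda|\Lambda|}$. Since $\Gamma^2\le e^{\lambda|h(T)|}+Y(T)$, it suffices to bound $\E[Y(T)]$. If $|\ell|>\Delta$, then $V^0$ vanishes at most once, and we put $t_0=T$. If $|\ell|<\Delta$, let $t_0$ be the first zero of $V^0$, or $T$ if there is none. In both cases $V^0=0$ and $k^0=\ell$ on $(t_0,T]$.

On $[0,t_0]$ we have $|\dot V^0|\ge\kappa-\gamma|V^0|$ a.e. So there is $\rho>0$ such that $|\dot V^0|\ge\rho$ where $|V^0|\le\rho$. A change of variables on that set, and the bound $\lambda e^{-\lambda\rho}\le1/\rho$ elsewhere, give $\int_0^{t_0}\lambda e^{-\lambda|V^0|}\,\dd t\le(2+T)/\rho$. Hence $\E[Y(t_0)]\le C$ by Lemma~\ref{lem:path}.

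Suppose that $t_0<T$, so that $\kappa=\Delta-|\ell|$, and consider times after $t_0$. Where $|\Lambda|>|h|$, the velocity $V^\eps=\Lambda+h$ has the sign of $\Lambda$, and \eqref{eq:Lambda} gives $|\Lambda|'\le-\kappa$. Elsewhere $Y\le e^{\lambda|h|}$ and $Y'\le R$. In both cases
\[
Y'+\kappa\lambda Y\le(\gamma+3\Delta\lambda)\,e^{\lambda|h|}.
\]
Integration gives $\E[Y(T)]\le\E[Y(t_0)]+C(\gamma+3\Delta\lambda)/(\kappa\lambda)$, which is bounded for $\eps\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deg}(ii)]
Take $\sigma=\gamma=\Delta=\ell=1$, $v_0=0$ and
\[
\bA=\begin{pmatrix}0&-1\\1&1\end{pmatrix},\qquad\bK=\br=\begin{pmatrix}0\\1\end{pmatrix}.
\]
The eigenvalues of $\bA$ have real part $1/2$, and $\bC=I/2$, $\bc=(-1,0)^\top$. Thus $\fs=0$ and $V^0\equiv0$. If $\eta$ denotes the first coordinate of $\bfeta^\eps$, then $h=\eps(\eta-\eta(0))$, and \eqref{eq:V} gives
\[
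V^\eps(t)=\eps\Big(\eta(t)-e^{-t}\eta(0)-\int_0^te^{u-t}\eta(u)\,\dd u\Big)+\int_0^te^{u-t}\big(1-k^\eps(u)\big)\,\dd u.
\]
The first term is centered and $1-k^\eps\ge0$. So $L\triangleq\int_0^T(1-k^\eps)\,\dd u$ satisfies $\E[L]\le e^T\E[V^\eps(T)]$, and
\[
V^\eps(t)\le\eps\big(\eta(t)+\Xi\big),\qquad\Xi\triangleq\frac L\eps+|\eta(0)|+\int_0^T|\eta(u)|\,\dd u.
\]
Suppose that $\E[V^\eps(T)^2]/\eps^2$ stays bounded along a sequence $\eps\downarrow0$. Then so does $\E[\Xi]$, and there is $y>0$ with $\PP(\Xi\le y)\ge1/2$ along the sequence. On $\{\Xi\le y\}$, the inequality $\eta(t)<-y$ implies $V^\eps(t)<0$, hence $k^\eps(t)=-1$. On that event, therefore,
\[
2\Leb\{t\le T:\eta(t)<-y\}\le L\le\eps y.
\]
However, $u\mapsto\bfeta^\eps(\eps^2u)$ is an ergodic stationary process whose law does not depend on $\eps$. By the ergodic theorem, the left-hand side tends in probability to $2T\,\PP(\eta(0)<-y)>0$. This is a contradiction.
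\end{proof}

\end{document}
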